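# The Limit of Geometry-induced Priors in PAC–Bayes Bounds: An Exact Formula and a Depth Ceiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Aladrah and Anselmi tighten PAC–Bayes certificates by dividing a reference prior by the volume element of the model's symmetry orbits. We determine how much this can save. For reductive linear symmetries and flat reference priors, the largest saving among posteriors whose KL term is at most $t$ equals $\theta t+\theta\ell\log t+O(1)$. The fraction $\theta<1$ and the integer $\ell$ are obtained by counting dimensions at the singular points of the quotient.

We then prove a ceiling that depends only on depth. Under a nondegeneracy condition satisfied by Hadamard products, matrix products and ReLU networks, a model of depth $D$ has $\theta\le1-1/D$. For every neutral reference prior and every posterior, a fraction $1/D$ of the KL term therefore survives, up to a logarithmic error. Hadamard products and square linear networks attain the ceiling.

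In the two experiments of Aladrah and Anselmi, the limiting fractions are exactly $1/2$ and $1/32$. Using the full Query–Key symmetry raises the second to exactly $2/7$.

## 1 Introduction

In an overparameterized model, a whole curve or surface of parameters may compute one function. The simplest case is a regression weight $w=ac$, which is constant along hyperbolas. Aladrah and Anselmi [1] turn this redundancy into a prior. They choose a balanced point on each symmetry orbit, here $|a|=|c|$, and divide a reference prior $P_0$ by the orbit's volume element at that point, here $\sqrt{2|w|}$. After normalization this gives the *implicit-bias prior* $P_{\rm IB}$.

With $n$ samples, their certificate for a posterior $Q$ and a prior $P$ is the empirical Gibbs risk plus
$$
\sqrt{\frac{\mathrm{KL}(Q\Vert P)+\log(1/\delta)+\log n+2}{2n-1}} .
$$
The benefit of the construction is therefore measured by
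$$
\mathrm{Gain}(Q):=\mathrm{KL}(Q\Vert P_0)-\mathrm{KL}(Q\Vert P_{\rm IB}).
$$
In [1] the gain is 40.69% of the KL term for a Hadamard model and 1.09% for an attention head. Could a better posterior, or a better-designed symmetry, bring these figures close to 100%? To cover all training procedures at once, we study
$$
\mathrm{Gain}^*(t):=\sup\{\mathrm{Gain}(Q):\ \mathrm{KL}(Q\Vert P_0)\le t\}.
$$

The first contribution is a formula for $\mathrm{Gain}^*$ up to a bounded error. A large gain can only come from the neighborhood of a parameter that is fixed by part of the symmetry group. At such a parameter, divide the dimension of the stabilizer by the number of directions, normal to the orbit, that the stabilizer moves. The largest such ratio is the limit of $\mathrm{Gain}^*(t)/t$. The group may be noncompact and nonabelian, and no closed form for the orbit volume is needed.

The second contribution bounds this ratio by $1-1/D$ for nondegenerate models of depth $D$, whatever their width or symmetry group. When the KL term is large, the implicit-bias prior thus improves the complexity term by no more than a sample $D+o(1)$ times larger would. This limits the program, proposed at the end of [1], of designing parameterizations for the priors they induce.

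The ceiling concerns reference priors that are neutral on the space of predictors. Gaussian *weights*, used in the attention experiment of [1], already favor singular predictors. We treat that experiment separately and again find the exact limit.

### 1.1 Related Work

PAC–Bayes bounds modulo parameter symmetries are studied in [1–3], and the volume correction behind $P_{\rm IB}$ comes from [4]. The closest result is Proposition 3 of [1], which expresses the gain of a given posterior as an expectation. It does not bound that expectation, and it assumes that the prior can be normalized.

Orbit volumes and fiber integrals have been computed for particular models, including linear and homogeneous networks [5, 6]. Lindsey and Menon [7] relate balancedness to the Kempf–Ness theorem. The pair $(1/\theta,\ell)$ is a threshold and multiplicity of the kind used in singular learning theory [8], taken here for the orbit volume on the balanced set. The exponents $c_k$ in Theorem 3 are twice the learning coefficients found by Aoyagi and Watanabe [9] for reduced-rank regression. Small-ball estimates for longer Gaussian products appear in [10].

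Two proof ideas come from invariant theory. The local description of the balanced set is a real version of the slice and moment-map normal forms [11, 12]. We prove it directly because we also need a uniform comparison of orbit volumes. Comparing the degree of a wedge of invariant gradients with that of a wedge of generators is also a known device [13, 14]. Parusiński and Rainer [15] use induction over slices to obtain the same critical exponent $D/(D-1)$ in a different problem, the Sobolev regularity of lifts over invariants.

## 2 KL gain on the quotient parameter space

Let $V=\mathbb R^N$ be the parameter space. Let $\mathcal G\subset GL(V)$ be a closed connected group of predictor-preserving maps, of dimension $m\ge1$, whose Lie algebra $\mathfrak g$ is closed under transposition. This is what we mean by a reductive linear symmetry. Write $\mathfrak g=\mathfrak p\oplus\mathfrak k$ for the symmetric and skew-symmetric parts.

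For a subspace $\mathfrak a\subset\mathfrak g$ with Frobenius-orthonormal basis $(X_i)$, put
$$
v_{\mathfrak a}(x):=\det\big(\langle X_ix,X_jx\rangle\big)^{1/2},\qquad v:=v_{\mathfrak g}.
$$
An empty determinant equals 1. A parameter $x$ is *balanced* if $\langle Xx,x\rangle=0$ for all $X\in\mathfrak p$. Let $S$ be the set of balanced parameters with $v(x)>0$, and let $\bar S$ be its closure.

**Assumption (Regular balanced parameters).** The set $S$ is nonempty.

This is the counterpart of the free action assumed in [1]. The set $S$ is a smooth cone of codimension $\dim\mathfrak p$. By the real Kempf–Ness theorem [16, Theorem 1.1], an orbit that meets $S$ does so in a single orbit of $\mathcal K=\mathcal G\cap O(N)$. The quotient is therefore $U=S/\mathcal K$. We identify measures on $U$ with $\mathcal K$-invariant measures on $S$.

The implicit-bias prior is
$$
P_{\rm IB}:=\frac{v^{-1}P_0}{M(1)},\qquad M(p):=\mathbb E_{P_0}[v^{-p}].
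$$
In both examples of [1] one has $\mathfrak k=0$, and $v^2$ is a constant multiple of their determinant $\det G_\chi$, with $\chi_i(x)=\frac12\langle X_ix,x\rangle$. When $\mathfrak k\neq0$, our definition extends theirs by including the rotational generators. Some such normalization of $\chi$ is necessary, since multiplying a constraint by a positive invariant function would produce an arbitrary smooth tilt.

The *flat measure* on the quotient is
$$
\nu:=v_{\mathfrak p}\,\mathrm{vol}_S .
$$
For $w=ac$, it is a multiple of $dw$.

We next attach a smaller model to each $b\in\bar S$. The stabilizer $\mathfrak g_b=\{X\in\mathfrak g:Xb=0\}$ is closed under transposition and acts on the normal space $(\mathfrak gb)^\perp$. Let $W_b$ be the orthogonal complement, in that space, of the vectors annihilated by $\mathfrak g_b$. We call $(\mathfrak g_b,W_b)$ the *local model* at $b$. The definitions of $S$, $v$, $\nu$ and local models use only the Lie algebra, so they apply to this pair as well. We mark its objects with primes, and write $\asymp$ for equality up to positive constant factors.

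**Proposition 1 (Local product structure).** *Near any $b\in\bar S$ there are smooth coordinates $(y,z,w)\in\mathbb R^{a}\times\mathbb R^{c}\times W_b$, centered at $b$, in which $S=\{z=0,\ w\in S'\}$. On this set,*
$$
v_{\mathfrak p}\asymp v'_{\mathfrak p}(w),\qquad v\asymp v'(w).
$$
*Every local model of $(\mathfrak g_b,W_b)$ has the same two dimensions as some local model of $(\mathfrak g,V)$.*

Define
$$
\theta:=\max_{b\in\bar S,\ \mathfrak g_b\ne0}\ \frac{\dim\mathfrak g_b}{\dim W_b}. \tag{1}
$$
A *chain* is a sequence of pairs that begins with $(\mathfrak g,W_0)$ and in which each later pair is the local model of its predecessor at a nonzero point. The dimensions of the Lie algebras strictly decrease along a chain. Let $\ell$ be the largest number of pairs with dimension ratio $\theta$ in one chain. Then $1\le\ell\le m$.

These two numbers determine the negative moments of the orbit volume.

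**Proposition 2 (Negative moments).** *We have $0<\theta<1$. Uniformly for $0\le p<1/\theta$,*
$$
I(p):=\int_{S\cap\{|x|\le1\}}v^{-p}\,d\nu\ \asymp\ (1-\theta p)^{-\ell}.
$$

Convex duality converts this estimate into a statement about all posteriors.

**Theorem 1 (Largest possible gain).** *Let $P_0=\rho\,\nu$ be a prior on $U$ with $\rho(x)\le C(1+|x|)^{-N-1}$. Then $M(1)<\infty$ and, as $t\to\infty$,*
$$
\mathrm{Gain}^*(t)\le\theta t+\theta\ell\log t+O(1).
$$
*If $\rho$ is also bounded below by a positive constant near the origin, then*
$$
\mathrm{Gain}^*(t)=\theta t+\theta\ell\log t+O(1).
$$

We call priors that satisfy both conditions *flat*. The bounded terms depend on the model and on $P_0$. They do not depend on the data, the loss or the posterior.

## 3 Implicit-bias priors at depth $D$

Formula (1) involves every singular stratum of the quotient. We now bound it without classifying the strata.

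Suppose that the model is described by a $\mathcal G$-invariant polynomial map $\phi$ from $V$ to a Euclidean space. For a linear network, $\phi$ is the end-to-end matrix. For a ReLU network, it is the vector of products of weights along input–output paths. In both cases its degree is the depth. We call the model *nondegenerate* if:

1. the differential of $\phi$ has generic rank $N-m$;
2. the $m\times m$ minors of $[X_1x\,|\cdots|\,X_mx]$, for a basis $(X_i)$ of $\mathfrak g$, have no nonconstant common polynomial factor.

The first condition says that $\mathcal G$ accounts for all the continuous redundancy of $\phi$.

The second holds whenever no symmetry acts on one layer alone. Precisely, suppose that $V$ is a direct sum of invariant subspaces $V_i$, and that for each $i$ there is an $x$ for which $Xx\in V_i$ forces $X=0$. Then some nonzero minor uses only rows outside $V_i$, so it involves no variable of $V_i$. A common factor therefore involves no variable at all.

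A prior is *neutral* if it has a density with respect to the Riemannian volume that $\phi$ induces on $U$, and this density is at most $C_j(1+|x|)^{-j}$ for every $j$. The Gaussian on $w$ in the Hadamard experiment of [1] is neutral.

**Theorem 2 (Depth ceiling).** *If the model is nondegenerate and $\deg\phi\le D$, then*
$$
\theta\le1-\frac1D .
$$
*Every neutral prior satisfies the first hypothesis of Theorem 1. Hence there is a constant $C$ such that every posterior with $\mathrm{KL}(Q\Vert P_0)<\infty$ obeys*
$$
\mathrm{KL}(Q\Vert P_{\rm IB})\ \ge\ \frac1D\,\mathrm{KL}(Q\Vert P_0)-m\log\big(2+\mathrm{KL}(Q\Vert P_0)\big)-C .
$$

Condition 2 cannot be dropped. The unit quaternions act on $\mathbb R^4$ with $\phi(x)=|x|^2$, which gives $D=2$ and $\theta=3/4$.

### 3.1 Case study: layered parameterizations

**Proposition 3.** *The following models of depth $D\ge2$ are nondegenerate.*

*(a) For a product $A_D\cdots A_1$ with hidden widths $r$, outer widths $n_0,n_D\ge r$ and symmetry algebra $\mathfrak{gl}_r^{D-1}$,*
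$$
\theta=\frac{(D-1)r}{n_0+n_D+(D-2)r}.
$$
*Here $\ell=r$ if $n_0=n_D=r$, and $\ell=1$ otherwise.*

*(b) For the Hadamard product of $D$ vectors in $\mathbb R^d$, we have $\theta=1-1/D$ and $\ell=d$.*

*(c) For a fully connected ReLU network without biases, with all $D+1$ widths equal to $h$ and with neuron rescalings as symmetries, $\theta=(1-1/D)/h$.*

*In (b), and in the square case of (a), an isotropic Gaussian on the predictor is both neutral and flat.*

The factor $1/D$ in Theorem 2 is thus optimal for every $D\ge2$, and a logarithmic error is unavoidable. Part (c) shows that wide ReLU networks fall short of the ceiling by a factor equal to their width.

## 4 The two experiments

We now apply these results to the settings of [1]. Throughout we use the exact tilt, without the numerical regularizer $\varepsilon=10^{-3}$ used there.

### 4.1 Sparse Fourier regression

Here $D=2$ and $d=64$. By Theorem 1 and Proposition 3, at any prior scale,
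$$
\mathrm{Gain}^*(t)=\tfrac12t+32\log t+O(1).
$$
Ordinary posteriors come close to the leading term. Let $Q=\mathcal N(w^\star,\sigma^2I)$, where $w^\star$ has three nonzero entries. As $\sigma\to0$, its KL term is $64\log(1/\sigma)+O(1)$ and its gain is $\frac{61}2\log(1/\sigma)+O(1)$.

### 4.2 Query–Key attention

Let $A,B\in\mathbb R^{d_e\times d_h}$ be the Query and Key matrices, with $d_e\ge d_h$. The reference prior in [1] gives all weights independent centered Gaussian entries of equal variance, and the tilt uses only rescalings of columns. The full symmetry is $(A,B)\mapsto(Ag,Bg^{-\mathsf T})$ with $g\in GL(d_h)$. The Value matrix does not affect either tilt.

**Theorem 3 (Gaussian weights).** *For this reference prior and the column rescalings, $\mathrm{Gain}^*(t)/t\to1/(2d_e)$. For the full symmetry, $M(1)<\infty$ and*
$$
\lim_{t\to\infty}\frac{\mathrm{Gain}^*(t)}{t}=\max_{1\le k\le d_h}\frac{k^2}{2c_k},
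\qquad c_k:=k(d_e-d_h+k)-\lfloor k^2/4\rfloor .
$$
*For even $d_h$, this limit is $2d_h/(4d_e-d_h)$.*

For square matrices of even size the limit is $2/3$, so neutrality is needed in Theorem 2. At greater depth, Gaussian weights can prevent the construction altogether.

**Proposition 4.** *For the product of three $3\times3$ matrices with independent standard Gaussian entries and the full symmetry, $M(1)=\infty$. The implicit-bias prior does not exist.*

### 4.3 Results

The attention experiment has $d_e=16$ and $d_h=8$. The table lists gains as fractions of the KL term. The nonasymptotic bounds are computed in Appendix B.

| Setting | Reported in [1] | Upper bound at the reported KL | Exact limit as KL $\to\infty$ |
|---|---|---|---|
| Fourier–Hadamard | 40.69% | 63% | $1/2$ |
| Query–Key, column rescalings | 1.09% | 3.4% | $1/32$ |
| Query–Key, full symmetry | not tested | — | $2/7$ |

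The small gain in attention is therefore a property of the chosen prior, and no posterior with the same KL term could make it large. Enlarging the symmetry group multiplies the limiting fraction by $64/7$.

## 5 Conclusion

The value of a geometry-induced prior is governed by a dimension count at the singularities of the quotient. For nondegenerate models and neutral reference priors, this count never allows more than a fraction $1-1/D$ of a large KL term to be removed.

The results concern a fixed model, a linear symmetry, and the exponent of the tilt prescribed in [1]. For a flat prior, a tilt $v^{-\beta}$ with $0<\beta<1/\theta$ has limiting fraction $\beta\theta$ by the same proof. Tuning $\beta$ can thus pass the ceiling, but the prior is then no longer the one induced by the geometry. We have not treated nonlinear symmetries or tracked how the bounded terms grow with the model.

## Appendix A. Proofs

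The proofs follow the order of the statements. Constants $c,C>0$ may change from line to line.

### A.1 Proposition 1

If $X\in\mathfrak p$ and $Z\in\mathfrak k$, then $[X,Z]\in\mathfrak p$ and $\langle[X,Z]x,x\rangle=2\langle Xx,Zx\rangle$. Hence at every balanced $x$,
$$
\mathfrak px\perp\mathfrak kx,\qquad v(x)=v_{\mathfrak p}(x)\,v_{\mathfrak k}(x). \tag{A.1}
$$
In particular, $\mathfrak h:=\mathfrak g_b$ is the sum of its symmetric and skew parts $\mathfrak h_{\mathfrak p}$ and $\mathfrak h_{\mathfrak k}$. The same is true of its orthogonal complement $\mathfrak q=\mathfrak q_{\mathfrak p}\oplus\mathfrak q_{\mathfrak k}$ in $\mathfrak g$.

Since $\mathfrak h$ is closed under transposition, orthogonal complements of $\mathfrak h$-invariant subspaces are invariant. Thus $[\mathfrak h,\mathfrak q]\subset\mathfrak q$, and $\mathfrak h$ preserves $E:=(\mathfrak gb)^\perp$. Write $E=F\oplus W$, where $\mathfrak hF=0$ and $W=W_b$.

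*The balanced set.* The map
$$
(Z,Y,e)\mapsto\exp(Z)(b+Yb+e),\qquad (Z,Y,e)\in\mathfrak q_{\mathfrak k}\times\mathfrak q_{\mathfrak p}\times E,
$$
is a local diffeomorphism at zero. The factor $\exp Z$ preserves balancedness, $v_{\mathfrak p}$ and $v_{\mathfrak k}$. It therefore suffices to study $x=b+Yb+e$, where $e=f+w\in F\oplus W$.

The equations $\langle Xx,x\rangle=0$ for $X\in\mathfrak q_{\mathfrak p}$ have $Y$-derivative $2\langle Xb,Yb\rangle$ at the origin, which is nondegenerate. By the implicit function theorem, they are locally equivalent to $Y=Y(e)$ for a smooth function with $Y(0)=0$.

For $X\in\mathfrak h_{\mathfrak p}$,
$$
\langle Xx,x\rangle=\langle[X,Y]b,Yb\rangle+2\langle Xe,Yb\rangle+\langle Xw,w\rangle .
$$
The first term vanishes by (A.1), and the second because $Xe\in E$. So $x$ is balanced exactly when $Y=Y(e)$ and $w$ is balanced for $\mathfrak h$. We take $y=(Z,f)$ and $z=Y-Y(e)$.

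*The orbit volumes.* Let $x$ be balanced and close to $b$. Since $T\mapsto Tb$ is injective on $\mathfrak q$,
$$
|T(x-b)|\le\eta|Tb|\quad\text{for all }T\in\mathfrak q,\qquad\eta:=C|x-b|. \tag{A.2}
$$
Take $X$ in $\mathfrak h_{\mathfrak p}$ or in $\mathfrak h_{\mathfrak k}$, and put $T=[X,Y]\in\mathfrak q$. Then $Xx=Tb+Xw$. One of $X,T$ is symmetric and the other is skew. Applying (A.1) at $x$, and using $Xw\perp Tb$, gives
$$
0=\langle Xx,Tx\rangle=|Tb|^2+\langle Tb+Xw,\ T(x-b)\rangle .
$$
By (A.2), $|Tb|\le\eta(|Tb|+|Xw|)$. For $\eta\le1/2$ this yields $|Xx-Xw|\le2\eta|Xw|$.

Now let $X'\in\mathfrak q$ have the same symmetry type as $X$. Since $Xw\perp X'b$,
$$
\big|(X+X')x-(Xw+X'b)\big|\le3\eta\,|Xw+X'b| .
$$
For $\eta\le1/6$ we conclude that
$$
|(X+X')x|^2\asymp|Xw|^2+|X'b|^2 \tag{A.3}
$$
as quadratic forms on $\mathfrak p$, and also on $\mathfrak k$. Comparable positive semidefinite forms have comparable determinants. Together with (A.1), this gives both volume comparisons and the description of $S$.

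Since $b\in\bar S$, the set $S'$ is nonempty. In particular, $\mathfrak h$ acts faithfully on $W$.

*The dimensions.* Local models do not change when the base point is multiplied by a positive scalar. So take a small $w\in\overline{S'}$, and let $x\in\bar S$ have coordinates $(0,0,w)$. By (A.3), $\mathfrak g_x=\mathfrak h_w=:\mathfrak l$.

For an $\mathfrak l$-module $R$, let $\mu(R)$ be the dimension of the span of $\mathfrak lR$. This is additive over direct sums. As $\mathfrak l$-modules,
$$
V=\mathfrak gb\oplus F\oplus W,\qquad
\mathfrak gx\cong\mathfrak q\oplus\mathfrak h/\mathfrak l\cong\mathfrak gb\oplus\mathfrak hw .
$$
Because $\mathfrak l$ is closed under transposition, $W_x$ is the span of $\mathfrak l(\mathfrak gx)^\perp$, and similarly for $W'_w$. Therefore
$$
\dim W_x=\mu(V)-\mu(\mathfrak gx)=\mu(W)-\mu(\mathfrak hw)=\dim W'_w. \tag{A.4}
$$
∎

### A.2 Proposition 2

Let $(\mathfrak h,W)$ be a local model with $\mathfrak h\ne0$, and take $w\in S'$. Then $w\neq0$, and $\mathfrak hw$ has dimension $\dim\mathfrak h$ and is orthogonal to $w$. Hence $\dim\mathfrak h<\dim W$, which proves $0<\theta<1$.

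By Proposition 1, every nontrivial pair in a chain has ratio at most $\theta$. For a pair $(\mathfrak h,W)$ in a chain, let $I'(p)$ be its moment integral. Let $\ell'$ be the largest number of pairs of ratio $\theta$ in a chain started from it. Put $\epsilon=1-\theta p$. We prove $I'(p)\asymp\epsilon^{-\ell'}$ by induction on $\dim\mathfrak h$.

If $\mathfrak h=0$, then $W=0$ and $I'=1$.

Otherwise put $\alpha=\dim W-p\dim\mathfrak h>0$. The measure $\nu'$ is homogeneous of degree $\dim W$, and $v'$ is homogeneous of degree $\dim\mathfrak h$. Summing over dyadic shells gives
$$
I'(p)=\frac{A(p)}{1-2^{-\alpha}},
$$
where $A(p)$ is the integral over $1/2<|w|\le1$. The denominator is comparable to $\epsilon$ if the pair has ratio $\theta$, and to 1 otherwise.

A diffeomorphism changes surface measure locally by bounded factors. By Proposition 1 and homogeneity, the integral over a small product neighborhood of any $w\in\overline{S'}$ is therefore comparable to the moment integral $I_w(p)$ of the local model at $w$. The constants are uniform because $p$ is bounded.

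Finitely many such neighborhoods cover the part of $\overline{S'}$ in the closed shell, so $A(p)\le C\sum_jI_{w_j}(p)$. Conversely, any nonzero $w\in\overline{S'}$ can be rescaled into the interior of the shell, so $A(p)\ge c_wI_w(p)$.

No nonzero vector of $W$ is annihilated by all of $\mathfrak h$, so the induction hypothesis applies to these local models. Thus $A(p)\asymp\epsilon^{-k}$, where $k$ is the largest of their chain counts. This completes the induction.

Finally, Proposition 1 at $b=0$ and homogeneity show that $I(p)$ is comparable to the moment integral of $(\mathfrak g,W_0)$. ∎

### A.3 Theorem 1

The integral of $v^{-p}\,d\nu$ over the ball of radius $R$ is $R^{N-pm}I(p)$. Hence, for $0\le p<1/\theta$,
$$
M(p)\le C\sum_{j\ge0}2^{-j(N+1)}\,2^{j(N-pm)}I(p)\le C(1-\theta p)^{-\ell}.
$$
In particular $M(1)<\infty$. Put $\Lambda=\log M$.

The Donsker–Varadhan inequality states that $\mathbb E_Qf\le\mathrm{KL}(Q\Vert P_0)+\log\mathbb E_{P_0}e^f$. For a posterior with finite KL term, it shows that the positive part of $-\log v$ is integrable. As in [1, Proposition 3],
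$$
\mathrm{Gain}(Q)=\mathbb E_Q[-\log v]-\Lambda(1).
$$
Taking $f=-p\log v$ with $p>0$ gives
$$
\mathrm{Gain}^*(t)\le\frac{t+\Lambda(p)}p-\Lambda(1). \tag{A.5}
$$
The choice $p=(1-1/t)/\theta$ proves the upper bound.

Now suppose that $\rho$ is bounded below near the origin. Then $M(p)\ge cI(p)$, so
$$
\Lambda(p)=\ell\log(1/\epsilon)+O(1),\qquad\epsilon=1-\theta p. \tag{A.6}
$$
The function $\Lambda$ is smooth and convex on $(0,1/\theta)$. The posterior $Q_p=v^{-p}P_0/M(p)$ has gain $\Lambda'(p)-\Lambda(1)$ and KL term
$$
t(p)=p\Lambda'(p)-\Lambda(p).
$$
By convexity, $t(p)\ge\Lambda(p)-2\Lambda(p/2)$, which tends to infinity as $p\uparrow1/\theta$. Every large $t$ therefore equals $t(p)$ for some $p$.

Bound $\Lambda'(p)$ by the slope of the chord from $p$ to $(p+1/\theta)/2$. By (A.6), this gives $\Lambda'(p)\le C/\epsilon$. Thus $t\le C/\epsilon$, and $\Lambda(p)\ge\ell\log t-C$. Since $1/p>\theta$, for large $t$ we obtain
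$$
\mathrm{Gain}(Q_p)=\frac{t+\Lambda(p)}p-\Lambda(1)\ge\theta t+\theta\ell\log t-C.
$$
∎

### A.4 Theorem 2

*A divisibility identity.* Put $\omega(x)=X_1x\wedge\dots\wedge X_mx$ for an orthonormal basis of $\mathfrak g$. Then $|\omega|=v$, and the coordinates of $\omega$ are the minors in condition 2.

The gradients of the components of $\phi$ are orthogonal to $\mathfrak gx$. So for any set $J$ of $N-m$ components,
$$
\bigwedge_{j\in J}\nabla\phi_j=h_J\cdot{*\omega}, \tag{A.7}
$$
where $*$ is the Hodge star and $h_J$ is a rational function. In lowest terms, the denominator of $h_J$ divides every coordinate of $\omega$. By condition 2, $h_J$ is a polynomial.

By condition 1, some $h_J$ is nonzero. Comparing degrees in (A.7) gives $m\le(D-1)(N-m)$, that is,
$$
m/N\le1-1/D. \tag{A.8}
$$
To bound $\theta$, it remains to show that each local model $(\mathfrak h,W)$ with $\mathfrak h\neq0$ is nondegenerate for a map of degree at most $D$.

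*Condition 1 is inherited.* In the notation of A.1, the map
$$
\Psi(Z,e)=\exp(Z)(b+e),\qquad(Z,e)\in\mathfrak q\times E,
$$
is a local diffeomorphism at zero. The set where $\omega\ne0$ and $\mathrm d\phi$ has rank $N-m$ is dense and $\mathcal G$-invariant. It therefore contains a point $x=b+f+w$ so close to $b$ that $\mathfrak qx\cap E=0$.

Define $\psi(w')=\phi(b+f+w')$ for $w'\in W$. This map is $\mathfrak h$-invariant and has degree at most $D$. Since $\ker\mathrm d\phi_x=\mathfrak gx=\mathfrak qx\oplus\mathfrak hw$, we have $\ker\mathrm d\psi_w=\mathfrak hw$, which has dimension $\dim\mathfrak h$. Together with invariance, this shows that $\psi$ has generic rank $\dim W-\dim\mathfrak h$.

*Condition 2 is inherited.* Suppose that the minors of $(\mathfrak h,W)$ have a nonconstant common factor $\gamma$. They are homogeneous and not all zero, so $\gamma$ is homogeneous and $\gamma(0)=0$.

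After complexification, $\Psi$ is a local biholomorphism. If $\gamma(w)=0$, some nonzero element of $\mathfrak h_{\mathbb C}$ annihilates $b+f+w$. Its conjugate by $\exp Z$ annihilates $\Psi(Z,f+w)$, so $\omega$ vanishes there.

The complex zero set of $\omega$ thus has a component of codimension one. The polynomial defining that component divides all the minors. Greatest common divisors do not change under field extension, so this contradicts condition 2.

Applying (A.8) to every local model proves $\theta\le1-1/D$.

*Neutral priors.* At $x\in S$, the tangent space of $S$ is the orthogonal sum $\mathfrak kx\oplus(\mathfrak gx)^\perp$. By Cauchy–Binet and (A.7), the Jacobian of $\phi$ on the second summand is $v\,(\sum_Jh_J^2)^{1/2}$.

The $\mathcal K$-orbit of $x$ has volume comparable to $v_{\mathfrak k}(x)$, because the finite stabilizers in a linear action of a compact group have bounded order. The volume induced by $\phi$, lifted to $S$, is therefore comparable to
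$$
\Big(\sum_Jh_J^2\Big)^{1/2}\frac{v}{v_{\mathfrak k}}\,\mathrm{vol}_S=\Big(\sum_Jh_J^2\Big)^{1/2}\nu. \tag{A.9}
$$
The factor in front of $\nu$ grows at most polynomially. A neutral prior thus satisfies the first hypothesis of Theorem 1. The final inequality follows from that theorem and $\theta\ell\le m$. ∎

### A.5 Proposition 3

**(a)** A generator $(X_1,\dots,X_{D-1})$ changes $A_i$ at the rate $X_iA_i-A_iX_{i-1}$, with $X_0=X_D=0$. Suppose that all factors have rank $r$ and that all these rates but one vanish. Working inward from both ends gives $X_i=0$ for all $i$, which proves condition 2. Matrices of rank $r$ form a manifold of dimension $r(n_0+n_D-r)=N-m$, which proves condition 1.

Balancedness means $A_iA_i^{\mathsf T}=A_{i+1}^{\mathsf T}A_{i+1}$. After orthogonal changes of basis, all factors equal one nonnegative diagonal matrix $\Sigma$, padded with zeros at the two ends.

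Suppose that $\Sigma$ has $j$ zero diagonal entries. Working from one end, the stabilizer equations force the other $r-j$ columns of every $X_i$ to vanish. Working from the other end, they force the corresponding rows to vanish. The remaining block is free, so the stabilizer is $\mathfrak{gl}_j^{D-1}$. Perturbing $\Sigma$ shows that every balanced point lies in $\bar S$.

The first equality in (A.4) now gives
$$
\dim W_b=(n_0+n_D)j+(D-2)(2rj-j^2)-2(D-1)j(r-j)=j(n_0+n_D-2r+Dj).
$$
The ratio in (1) is $(D-1)j/(n_0+n_D-2r+Dj)$, which is largest at $j=r$. Outside the square case it is strictly increasing in $j$, so $\ell=1$.

In the square case, $W_b$ consists of the $D$ blocks of size $j\times j$ on the kernel of $\Sigma$. The local model is thus the same architecture at width $j$. The widths $r,r-1,\dots,1$ form a longest chain of ratio $\theta$, so $\ell=r$.

**(b)** This model is the product of $d$ copies of (a) with all widths 1, and both conditions pass to the product. Its moment integral factorizes up to constants, so $I(p)\asymp(1-(1-1/D)p)^{-d}$. Proposition 2 identifies $\theta$ and $\ell$.

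In (b) and in the square case of (a), $\phi$ has exactly $N-m$ components and $m=(D-1)(N-m)$. The single polynomial $h_J$ in (A.7) is then a nonzero constant. By (A.9), $\nu$ is comparable to Lebesgue measure on the predictor. Since $|\phi(x)|\asymp|x|^D$ on $S$, Gaussians are neutral and flat.

**(c)** When all weights are nonzero, the argument in (a), with diagonal $X_i$, proves condition 2. At such a point, a vector in $\ker\mathrm d\phi$ consists of relative weight changes that sum to zero along every input–output path. The partial sum up to a neuron is then independent of the path, and these sums define a rescaling generator. This proves condition 1. The parameter with all weights equal to 1 lies in $S$.

At a balanced point, a hidden neuron either has all incident weights zero, in which case we call it dead, or lies on an input–output path of nonzero weights. The stabilizer rescales exactly the dead neurons, and $W_b$ is spanned by the edges touching them.

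Let $a_i$ be the number of dead neurons in layer $i$, with $a_0=a_D=0$. Then
$$
\dim W_b\ge h\sum_{i=1}^D\max(a_{i-1},a_i)\ge h\Big(\sum_ia_i+\max_ia_i\Big)\ge\frac{hD}{D-1}\dim\mathfrak g_b .
$$
Equality holds at $b=0$. ∎

### A.6 Theorem 3

By homogeneity, we may take the weights to have variance 1. For upper bounds we use (A.5), which holds for any reference prior with $M(1),M(p)<\infty$.

For lower bounds, suppose that
$$
P_0(v\le C\epsilon^{\alpha})\ge c\,\epsilon^{\beta}\quad\text{for small }\epsilon. \tag{A.10}
$$
Conditioning $P_0$ on this event gives a KL term at most $\beta\log(1/\epsilon)+O(1)$ and a gain at least $\alpha\log(1/\epsilon)-O(1)$. Hence $\liminf\mathrm{Gain}^*(t)/t\ge\alpha/\beta$.

*Column rescalings.* At the balanced representative, $v$ is proportional to $\prod_j(|A_j||B_j|)^{1/2}$, where $A_j,B_j$ are the columns. Thus $M(p)<\infty$ for $0\le p<2d_e$. Making one column shorter than $\epsilon$, with the others bounded, gives (A.10) with $\alpha=1/2$ and $\beta=d_e$.

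*Full symmetry.* Write $r=d_h$ and $q=d_e-d_h$. Let $s_1\le\dots\le s_r$ be the $r$ largest singular values of $AB^{\mathsf T}$. There is a balanced representative with $A^{\mathsf T}A=B^{\mathsf T}B=\operatorname{diag}(s)$. At that point,
$$
|AX|^2+|BX^{\mathsf T}|^2=\sum_{i,j}(s_i+s_j)X_{ij}^2 .
$$
Consequently,
$$
v\asymp\prod_{i,j}(s_i+s_j)^{1/2}\asymp\prod_js_j^{\,j-1/2}. \tag{A.11}
$$

*Lower bound.* Fix $k$ and put $a=\lfloor k/2\rfloor$. Require $A$ to have rank $r-a$, and require $B$ to have rank $r-k$ on the row space of $A$. These conditions define a manifold of codimension
$$
a(q+a)+(k-a)(q+k)=c_k .
$$
The $\epsilon$-neighborhood of a compact patch of this manifold has probability at least $c\epsilon^{c_k}$. In that neighborhood, $s_k\le C\epsilon$ and $s_r\le C$. By (A.11), condition (A.10) holds with $\alpha=k^2/2$ and $\beta=c_k$.

*Upper bound.* Let $R=A^{\mathsf T}A$ and $H=R^{1/2}B^{\mathsf T}BR^{1/2}$. The eigenvalues of $H$ are the $s_j^2$. Write $d^*R=(\det R)^{-(r+1)/2}dR$.

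The matrix $R$ is standard Wishart, and given $R$, the matrix $H$ is Wishart with covariance $R$. Multiplying the two densities [17] shows that the law of $H$ is proportional to $(\det H)^{d_e/2}\Phi(H)\,d^*H$, where
$$
\Phi(H)=\int_{R\succ0}e^{-\operatorname{tr}(R+R^{-1}H)/2}\,d^*R .
$$
This is a matrix Bessel function, which also appears in [6]. It depends only on the eigenvalues of $H$. Passing to eigenvalues introduces the Vandermonde factor $\prod_{i<j}(s_j^2-s_i^2)\le\prod_js_j^{2j-2}$. The law of $s$ is therefore bounded by
$$
C\,\Phi(H)\prod_js_j^{\,q+2j-1}\frac{ds_j}{s_j}. \tag{A.12}
$$

We claim that for every $\eta>0$,
$$
\Phi(H)\le C_\eta\prod_js_j^{-\lfloor j/2\rfloor-\eta}\,e^{-s_j/2}. \tag{A.13}
$$
Form a list $(\tau_1,\dots,\tau_r)$ by inserting $s_1,s_2,\dots$ in turn, each into the middle of the current list. The $j-1$ predecessors of $s_j$ then lie on its two sides, and the larger of the two groups has $\lfloor j/2\rfloor$ members. Take $H=\operatorname{diag}(\tau_i^2)$.

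Write $R=u\operatorname{diag}(a_i^2)u^{\mathsf T}$ with $u$ unit upper triangular and $a_i>0$. Then
$$
d^*R\propto\prod_{i<j}\frac{a_j}{a_i}\,du_{ij}\prod_i\frac{da_i}{a_i},\qquad
\operatorname{tr}(R+R^{-1}H)=\sum_{i\le j}\Big(u_{ij}^2a_j^2+(u^{-1})_{ij}^2\frac{\tau_j^2}{a_i^2}\Big).
$$

For each pair $i<j$, keep only one of its two terms in this sum. If $\tau_i$ was inserted later, keep the first and use $u_{ij}$ as the integration variable. Otherwise keep the second and use $(u^{-1})_{ij}$.

The entry $(u^{-1})_{ij}$ equals $-u_{ij}$ plus a polynomial in entries closer to the diagonal. This change of variables is therefore a bijection with Jacobian $\pm1$. Including the factor $a_j/a_i$, the Gaussian integral for the pair gives $C/a_i$ in the first case and $Ca_j/\tau_j$ in the second.

The remaining integral factorizes. An entry $\tau$ with $x$ predecessors on its right and $y$ on its left contributes
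$$
\int_0^\infty a^{-x}\Big(\frac a\tau\Big)^ye^{-(a^2+\tau^2/a^2)/2}\frac{da}a
=\tau^{-(x+y)/2}K_{|x-y|/2}(\tau)\le C_\eta\,\tau^{-\max(x,y)-\eta}e^{-\tau/2},
$$
where $K$ is the modified Bessel function of the second kind. This proves (A.13).

Combining (A.11)–(A.13) gives
$$
M(p)\le C\int_{0<s_1\le\dots\le s_r}\prod_js_j^{\gamma_j}e^{-s_j/2}\frac{ds_j}{s_j},
\qquad\sum_{j\le k}\gamma_j=c_k-\frac{pk^2}2-k\eta .
$$
Integrating $s_1,s_2,\dots$ in order shows that this is finite when all these partial sums are positive. Hence $M(p)<\infty$ for $0\le p<\min_k2c_k/k^2$. This range contains 1 because $c_k\ge3k^2/4$. Inequality (A.5) now matches the lower bound.

Finally, $k^2/(2c_k)\le2k/(4q+3k)$, with equality for even $k$. The right side is nondecreasing in $k$, which gives the formula for even $d_h$. ∎

### A.7 Proposition 4

Here $m=18$ and $\phi=A_3A_2A_1$. On the balanced set, $|x|\le C|\phi(x)|^{1/3}$. So $v\le C|\phi|^6$ on the quotient.

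Require $A_1$ to have rank 2, $A_2$ to have rank 1 on the range of $A_1$, and $A_3$ to vanish on the range of $A_2A_1$. These conditions define a manifold of codimension $1+2+3=6$ on which $\phi=0$. Since $\phi$ is locally Lipschitz, $P_0(|\phi|\le\epsilon)\ge c\epsilon^6$ for small $\epsilon$. Therefore $M(1)\ge c\,\mathbb E|\phi|^{-6}=\infty$. ∎

## Appendix B. Numerical details

If $\xi$ is the norm of a standard Gaussian vector in $\mathbb R^j$, then for $a<j$,
$$
\lambda_j(a):=\log\mathbb E\,\xi^{-a}=-\frac a2\log2+\log\frac{\Gamma((j-a)/2)}{\Gamma(j/2)} .
$$
We insert this in (A.5). Constant factors in $v$, including the prior scale, cancel. The bound is affine in $t$, so it also applies to averages over seeds.

**Fourier–Hadamard.** Here $\Lambda(p)=64\lambda_1(p/2)$, and the reported mean KL term is $t\approx585.57$. Take $p=1.84$. Since $\lambda_1(0.92)\approx2.306$ and $\lambda_1(0.5)\approx0.542$, the gain is less than $365<0.63\,t$.

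**Query–Key.** Here $\Lambda(p)=16\lambda_{16}(p/2)$ and $t\approx2288.32$. Take $p=31.8$. Since $\lambda_{16}(15.9)\approx-11.067$ and $\lambda_{16}(0.5)\approx-0.673$, the gain is less than $77.5<0.034\,t$. Inequality (A.5) holds equally on the 384-dimensional weight space on which [1] evaluates this KL term.
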